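# Policy evaluation from a slowly mixing path: Multi-step methods, long memory and mis-specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel-based multi-step temporal difference estimates of a value function, computed from one trajectory of a Markov reward process. Duan and Wainwright bounded their error under a one-step Doeblin condition. We prove a bound that covers every $\beta$-mixing chain, however slow, and every bounded kernel and look-ahead. In the Doeblin setting, our results imply their theorem and remove its logarithmic factors from the error. For kernels with eigenvalues $j^{-2\alpha}$, we determine the minimax rate of mis-specified policy evaluation, up to constants, for a family of mixing profiles that covers all $\beta$-mixing chains. The rate is attained without knowledge of the profile. When $\beta(k)\asymp k^{-\theta}$, the i.i.d. rate is attainable if and only if $\theta\ge 1/(2\alpha)$ for well-specified models, and if and only if $\theta>1$ for mis-specified ones.

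## 1 Introduction

Offline reinforcement learning often has to assess a policy from one long record of its behavior. When the state space is large, a standard approach is to fit the value function in a reproducing kernel Hilbert space (RKHS) by a multi-step least-squares temporal difference (LSTD) method.

Duan and Wainwright [7] showed that the statistical error of this method has two sources. The first is martingale noise, which behaves as if the data were independent. The second is the Bellman residual of a mis-specified model, whose contribution is multiplied by the mixing time.

Their theorem assumes that the chain regenerates with a fixed probability from every state. This excludes Gaussian autoregressions, queues with unbounded buffers, and all chains with long memory. It also fixes the exponent of the convergence rate, so that dependence can affect only the constants. We ask what the rate is when this assumption is dropped.

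### 1.1 A preview

Suppose that the kernel has eigenvalues $j^{-2\alpha}$, with $\alpha>1/2$, and bounded eigenfunctions. Suppose also that the $\beta$-mixing coefficients are $O(k^{-\theta})$. Writing $p=2\alpha/(2\alpha+1)$, our results give the following minimax rates for the squared estimation error, in probability.

| Mixing exponent | Well-specified | Mis-specified |
|---|---|---|
| $\theta>1$ | $n^{-p}$ | $n^{-p}$ |
| $\theta=1$ | $n^{-p}$ | $(n/\log n)^{-p}$ |
| $1/(2\alpha)\le\theta<1$ | $n^{-p}$ | $n^{-2p\theta/(1+\theta)}$ |
| $0<\theta<1/(2\alpha)$ | $n^{-2\alpha\theta/(1+\theta)}$ | $n^{-2p\theta/(1+\theta)}$ |

The two thresholds have different causes. In a well-specified model, the path only has to visit the state space at a fine enough resolution. In a mis-specified model, the target depends on the stationary distribution, so the path must also visit states in the right proportions.

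### 1.2 Related work

The closest work is [7], which extends the i.i.d. analysis in [8]. We take from it the estimator, the split of the noise into martingale and residual parts, and the use of Walsh kernels in lower bounds. Other finite-sample analyses of TD methods on a path assume exponential-type mixing [1, 11, 13, 16, 18] or a finite state space [15]. Sridhar and Johansen [17] study TD(0) iterates under polynomial mixing with exponent above one.

For well-specified series regression, Chen and Christensen [5] proved that $\theta>1/(2\alpha)$ suffices for the i.i.d. rate. Deb and Mukherjee [6] bound empirical processes under long memory, where the scale $n^{-\theta/(1+\theta)}$ appears. We know of no earlier minimax theory for policy evaluation in this regime.

Several of our tools are borrowed:

- The pathwise stability of LSTD is an idea of Lazaric et al. [11].
- Blocking and coupling follow [3, 20, 21]. Ziemann et al. [22] emphasize that blocking can preserve the correct variance.
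- The maximal leverage appears in [2], and norm-constrained kernel regression in [14].
- Corollary 2 is a form of the "whitening by windowing" effect in smoothing [9].

### 1.3 Our contributions and paper organization

Theorem 1 bounds the estimation error in terms of the chain's own mixing coefficients. Theorem 2 gives exponential tails for uniformly ergodic chains. It contains Theorem 1 of [7], and shows that only the slow modes of the chain pay for the mixing time. Theorem 3 is a lower bound for every mixing profile.

**Paper organization:** Section 2 sets up the problem, and Sections 3 and 4 state the upper and lower bounds. Section 5 gives the main arguments, with lemmas and corollaries proved in the appendices.

**Notation:** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the RKHS, and $\|\cdot\|_\mu$ refers to $L^2(\mu)$. The subspace of mean-zero functions is $L^2_0$. The constants $c,C>0$ are universal unless stated otherwise, and may change between lines.

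## 2 Background and problem set-up

### 2.1 Markov reward processes and projected fixed points

Let $(X_t)$ be a stationary Markov chain on a standard Borel space, with transition operator $P$ and marginal $\mu$. Put $\beta(0)=1$ and, for $k\ge1$,
$$\beta(k)=\int\|P^k(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx),\qquad \varphi(k)=\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}.$$
Every aperiodic positive Harris chain is $\beta$-mixing, meaning that $\beta(k)\to0$.

The reward $r$ is bounded and known. For a discount $\gamma\in(0,1)$, the value function is $V^*=(I-\gamma P)^{-1}r$. Given a probability vector $w=(w_1,\dots,w_K)$, define
$$\mathcal T_kf=\sum_{j=0}^{k-1}\gamma^jP^jr+\gamma^kP^kf,\qquad \mathcal T_w=\sum_{k=1}^K w_k\mathcal T_k.$$
The horizon $H=(1-\gamma)^{-1}$ and the timescale $\bar H=(1-\sum_kw_k\gamma^k)^{-1}\le H$ satisfy
$$\sum_kw_k\,k\gamma^k\le\sum_kw_k\sum_{\ell=1}^k\gamma^\ell=\gamma H/\bar H.\tag{1}$$

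Let $\mathbb H$ be a separable RKHS with measurable feature map $\Phi_x$, where $\|\Phi_x\|\le b$, and let $\Sigma=\mathbb E[\Phi_X\otimes\Phi_X]$. The *projected fixed point* is the function $f^*\in r+\mathbb H$ whose Bellman residual $a=\mathcal T_wf^*-f^*$ satisfies
$$\mathbb E[\Phi_X\,a(X)]=0.$$
We assume throughout that it exists and that $\|f^*-r\|\le R$. It is unique in $L^2(\mu)$ because $\mathcal T_w$ is a contraction. When $r$ lies in the $L^2(\mu)$-closure of $\mathbb H$, this is the setting of [7]. The model is *well-specified* if $a=0$.

### 2.2 Kernel-based multi-step estimates

We observe $X_1,\dots,X_{n+K}$ and form
$$\widehat\Gamma g=\frac1n\sum_{t=1}^n\Phi_{X_t}\Big\{g(X_t)-\sum_kw_k\gamma^kg(X_{t+k})\Big\},\qquad \widehat y=\frac1n\sum_{t=1}^n\Phi_{X_t}\sum_kw_k\sum_{\ell=1}^k\gamma^\ell r(X_{t+\ell}).$$
The estimate of [7] solves
$$(\widehat\Gamma+\lambda I)(\widehat f-r)=\widehat y.\tag{2}$$

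We call a solution *calibrated* if $\lambda\ge0$ and $\|\widehat f-r\|\le R$, with equality in the norm bound when $\lambda>0$. This choice of $\lambda$ uses only the data and $R$. A calibrated solution always exists: apply Brouwer's theorem to $g\mapsto\mathrm{Proj}(g+\widehat y-\widehat\Gamma g)$, where $\mathrm{Proj}$ projects onto the $R$-ball of $\mathrm{span}\{\Phi_{X_t}\}$.

Our bounds involve a scale $\delta>0$. They hold both for the choice $\lambda=\delta^2/\bar H$ and for every calibrated solution.

## 3 Non-asymptotic upper bounds

### 3.1 Statement of the general bound

Define the whitened feature and the maximal leverage
$$\psi(x)=(\Sigma+\delta^2I)^{-1/2}\Phi_x,\qquad N=N(\delta)=\operatorname{ess\,sup}\|\psi(X)\|^2\le b^2/\delta^2.$$
The martingale noise is built from
$$F_\ell=\sum_{k\ge\ell}w_k\mathcal T_{k-\ell}f^*,\qquad e_\ell(x,x')=\gamma^\ell\{F_\ell(x')-PF_\ell(x)\}.$$
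The Bellman fluctuation of [7] is $\sigma_m=\sum_{\ell=1}^K(\mathbb E\,e_\ell^2(X_0,X_1))^{1/2}$. Our variance terms are
$$\mathsf M=\Big(\sum_{\ell=1}^K\sqrt{\mathbb E\big[\|\psi(X_0)\|^2e_\ell^2(X_{\ell-1},X_\ell)\big]}\Big)^2,\qquad \mathsf A_q=\sup_{j\le q}\frac1j\,\mathbb E\Big\|\sum_{t=1}^j\psi(X_t)a(X_t)\Big\|^2.$$
Finally, the resolution at which the path covers the state space is
$$\varepsilon_n=\min_{1\le q\le n}\bigg[\beta(q)+\min\Big\{\frac qn\log\frac{en}q,\ \Big(\frac1n\sum_{k=0}^{q-1}\beta(k)\Big)^{1/2}\Big\}\bigg].$$

**Theorem 1 (General chains).** *Let $\eta\in(0,1)$ and $1\le q\le n$, and let $\delta$ satisfy*
$$N(\delta)\,(\varepsilon_n+H/n)\le c\eta.\tag{3}$$
*Then, with probability at least $1-\eta$,*
$$\|\widehat f-f^*\|_\mu\le3R\delta+\frac{8\bar H}\eta\bigg\{\sqrt{\frac{\mathsf M}n}+\sqrt{\frac{\mathsf A_q}n}+\sqrt N\,\|a\|_\infty\,\beta(q)\bigg\}.$$

The proof is in Section 5.1. For any $\beta$-mixing chain we have $\varepsilon_n\to0$, so condition (3) eventually holds at every scale. When $a=0$, dependence enters only through this condition.

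**Proof overview:** A pathwise inequality reduces the stability of (2) to a lower bound on the empirical covariance. We control that covariance and the residual sum by coupling with independent blocks. The martingale sum needs no coupling, which is why the two kinds of noise have different rates.

### 3.2 Bounding the variance terms

When $I-P$ is invertible on $L^2_0$, let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of its inverse. Thus $\tau_{J+1}$ is the distance in operator norm from $(I-P)^{-1}$ to the operators of rank at most $J$. The number $\tau_1$ is Chatterjee's relaxation time [4].

**Lemma 1.** *(a) We have $\mathsf M\le N\sigma_m^2$ and $\mathsf A_q\le4N\|a\|_\infty^2\sum_{k<q}\beta(k)$.*

*(b) If $I-P$ is invertible on $L^2_0$, then for every $J\ge0$,*
$$\mathsf A_\infty\le4\tau_{J+1}N\|a\|_\mu^2+4\|a\|_\infty^2\sum_{j\le J}\tau_j.$$

### 3.3 Consequences for uniformly ergodic chains

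Suppose now that, for some $\tau\ge1$,
$$\varphi(k)\le2e^{-k/\tau}\ \text{ for all }k,\qquad\text{and}\qquad\|r\|_\infty\le bR.\tag{4}$$
Both conditions follow from the assumptions of [7]. Put $L=\log(e+n/\tau)$.

**Theorem 2 (Exponential tails).** *Under (4), suppose that $n\ge C\tau L^2N(\delta)$. Then*
$$\|\widehat f-f^*\|_\mu^2\le C\Big\{R^2\delta^2+\bar H^2\,\frac{\mathsf M+\mathsf A_\infty}n\Big\}$$
*with probability at least*
$$1-C\exp\Big(-\frac{c\,n\delta^2}{b^2H(H+L)(\tau+K)}\Big).\tag{5}$$

To compare with [7], suppose that $\Sigma$ has eigenvalues $\mu_j$ and that its $L^2(\mu)$-normalized eigenfunctions are bounded by $\kappa$. Put $\mathcal C^2(\delta)=\sum_j\min\{\mu_j/\delta^2,1\}$. Fix any $\zeta_0\ge\bar H(\sigma_m+\sqrt\tau\|a\|_\mu)$; the noise level of [7] is one such choice. Let $\delta_n$ be the smallest positive solution of $\kappa\zeta_0\,\mathcal C(\delta)\le\sqrt n\,R\delta$.

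**Corollary 1.** *Under (4), suppose that $n\ge C\tau L^2\kappa^2\mathcal C^2(\delta_n)$. Then for every $\delta\ge\delta_n$, we have $\|\widehat f-f^*\|_\mu^2\le CR^2\delta^2$ with probability at least (5).*

Theorem 1 of [7] places an upper limit on $K$ and requires
$$\lambda\bar H\gtrsim\delta_n^2\log n,\qquad\kappa^2\mathcal C^2(\delta_n)\le c\,\bar H^{-1}\sqrt{n/(\tau+K)}.$$
It gives the bound $CR^2(\delta_n^2\log^2n+\lambda\bar H)$, with failure probability $C\exp\{-cn\delta_n^2/(b^2H^2\bar H^2(\tau+K))\}$.

For $n\ge\tau+K$, their sample size condition implies ours. Taking $\delta^2=\lambda\bar H$ in Corollary 1 then recovers their conclusion, with a tail exponent larger by a factor of order $\bar H^2$. Taking $\delta=\delta_n$ removes the logarithms from the error. The look-ahead $K$ needs no separate restriction.

The dependence on $\tau$ can also be improved. Consider kernels with
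$$N(\delta)\le C_0\,\delta^{-1/\alpha}\quad\text{for all }\delta>0,\tag{6}$$
where $\alpha>1/2$. This holds if $\mu_j\lesssim j^{-2\alpha}$ and $\kappa<\infty$.

**Corollary 2 (Few slow modes).** *Assume (4), (6) and $\tau_{J+1}\le2$. Suppose that $\zeta_1=\bar H(\sigma_m+\|a\|_\mu)$ is positive. With probability tending to one, the calibrated estimate satisfies*
$$\|\widehat f-f^*\|_\mu^2\le C(1+C_0)\,R^{\frac2{2\alpha+1}}\Big(\frac{\zeta_1^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+C\bar H^2\|a\|_\infty^2\,\frac{J\tau}n.$$

A finite $J$ exists whenever $P$ is compact, because $(I-P)^{-1}-I$ is then compact on $L^2_0$. For such chains the mixing time leaves the leading term, even under mis-specification. The chain simulated in [7] has $J=1$. The chains in their lower bound have a number of slow modes that grows with $n$.

### 3.4 Consequences for slowly mixing chains

A *profile* is a non-increasing function $T:(0,1)\to[H,\infty)$. A chain obeys the profile if
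$$\beta(k)\le4\int_0^1e^{-k/T(z)}\,dz\quad\text{for all }k.\tag{7}$$
Informally, all but a fraction $z$ of the states mix within time $T(z)$. Every $\beta$-mixing chain obeys some profile. Indeed, for $T(z)=\max\{H,\min\{k:\beta(k)\le z\}\}$, the integral in (7) is at least $\beta(k)/e$.

A profile determines two sequences that tend to zero. Let $\omega_n\in(0,1]$ be the unique positive solution of the first equation below, and define $v_n$ by the second:
$$\omega_n^2=\int_0^1\min\Big\{\omega_n,\frac{T(z)}n\Big\}\,dz,\qquad v_n=\sup\{v\in(0,1):nv\le T(v)\}.$$
Roughly, $\omega_n$ is the accuracy with which a stationary mean can be learned, and $v_n$ is the mass of a region that the path can miss.

Geometric mixing corresponds to $T\equiv\tau$, for which $\omega_n^2=v_n=\tau/n$ when $n\ge\tau$. Polynomial mixing, $\beta(k)\lesssim(\tau/k)^\theta$, corresponds to $T(z)=\tau z^{-1/\theta}$. For $n\ge2\tau$, direct integration gives
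$$v_n=\Big(\frac\tau n\Big)^{\frac\theta{1+\theta}},\qquad\omega_n^2\asymp_\theta\begin{cases}\tau/n,&\theta>1,\\(\tau/n)\log(n/\tau),&\theta=1,\\v_n^2,&\theta<1.\end{cases}\tag{8}$$

Fix the kernel, the reward, $\gamma$ and $w$. Let $\mathfrak C=\mathfrak C(R,\zeta,\varrho,T)$ be the class of stationary chains that satisfy (6), (7) and
$$\|f^*-r\|\le R,\qquad\bar H\sigma_m\le\zeta,\qquad\bar H\|a\|_\infty\le\varrho.$$
Define the rate
$$\mathfrak r_n=R^{\frac2{2\alpha+1}}\Big(\frac{\zeta^2}n+\varrho^2\omega_n^2\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Corollary 3.** *Let $n\ge\max\{H,3\}$. For every chain in $\mathfrak C$, with probability at least $1-\eta$ the calibrated estimate satisfies*
$$\|\widehat f-f^*\|_\mu^2\le C'\big\{\mathfrak r_n+R^2\min(\omega_n,\,v_n\log^2n)^{2\alpha}\big\},$$
*where $C'$ depends only on $(\alpha,C_0,\eta)$.*

## 4 Minimax lower bounds

### 4.1 Set-up and statement

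Fix $\alpha>1/2$, $C_0\ge2\alpha/(2\alpha-1)$, $\gamma\ge1/2$ and $R,\zeta>0$. Fix also any weight vector $w$ and any profile $T$. With $T_{\min}=\inf T$, assume that
$$0\le\varrho\le\bar\varrho:=\frac\zeta3\min\Big\{1,\frac{\sqrt{T_{\min}}}H\Big\}.$$
This condition and the requirement $T\ge H$ both have counterparts in the lower bound of [7].

**Theorem 3 (Minimax lower bound).** *There are a kernel with eigenvalues $j^{-2\alpha}$ and a reward function such that, for all sufficiently large $n$,*
$$\inf_{\widehat f}\ \sup_{\mathfrak C}\ \mathbb P\Big(\|\widehat f-f^*\|_\mu^2\ge c_\alpha\big\{\mathfrak r_n+R^2v_n^{2\alpha}\big\}\Big)\ge\frac14.$$
*The infimum is over all estimators based on $X_1,\dots,X_{n+K}$, and $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Section 5.3.

### 4.2 Comparison with the upper bound

Take $\eta=1/5$ in Corollary 3.

If $\varrho>0$, then $\omega_n^{2\alpha}=o(\mathfrak r_n)$ because $\alpha>1/2$. Hence the minimax rate is $\mathfrak r_n$ for every profile, including its dependence on $R$, $\zeta$ and $\varrho$. The calibrated estimate attains it without knowing $T$, $\alpha$, $\zeta$ or $\varrho$.

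If $\varrho=0$, the bounds always agree up to a factor of order $\log^{4\alpha}n$. They agree up to constants for geometric and polynomial profiles, where either $\omega_n\asymp v_n$ or $\omega_n^{2\alpha}=o(\mathfrak r_n)$. Together with (8), this gives the table in Section 1.1.

The exponents do not depend on $w$. A longer look-ahead reduces $\bar H$, but it cannot restore the i.i.d. exponent.

## 5 Proofs

### 5.1 Proof of Theorem 1

Write $\|f\|_n^2=\frac1n\sum_{t\le n}f(X_t)^2$ and $\|f\|_\delta^2=\|f\|_\mu^2+\delta^2\|f\|^2$. Then $f(X_t)^2\le N\|f\|_\delta^2$ for all $f\in\mathbb H$, almost surely. With $g^*=f^*-r$, define
$$\nu_t=\sum_kw_k\Big\{\sum_{\ell=1}^k\gamma^\ell r(X_{t+\ell})+\gamma^kg^*(X_{t+k})\Big\}-g^*(X_t),\qquad Z=\Big\|\frac1n\sum_{t=1}^n\psi(X_t)\nu_t\Big\|.$$
Conditioning successively on the path up to times $t,\dots,t+K$ gives the decomposition of [7]:
$$\nu_t=a(X_t)+\sum_{\ell=1}^Ke_\ell(X_{t+\ell-1},X_{t+\ell}).$$
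For fixed $\ell$, the vectors $\psi(X_t)e_\ell(X_{t+\ell-1},X_{t+\ell})$ are martingale differences. Minkowski's inequality over $\ell$ therefore gives, for any set $I$ of times,
$$\mathbb E\Big\|\sum_{t\in I}\psi(X_t)\{\nu_t-a(X_t)\}\Big\|^2\le|I|\,\mathsf M.\tag{9}$$

We use three lemmas, all proved in Appendix A.

**Lemma 2 (Basic inequality).** *Suppose that $HN\le n/2$ and that*
$$\|f\|_n^2\ge\|f\|_\mu^2-\tfrac14\|f\|_\delta^2\quad\text{for all }f\in\mathbb H.\tag{10}$$
*Then $\|\widehat f-f^*\|_\mu\le3R\delta+2\bar HZ$.*

Given integers $q\ge1$ and $K'\ge0$, cut $\{1,\dots,n\}$ into consecutive blocks of length $m=q+K'$, the last possibly shorter. The *window* of a block consists of its states and the next $K'$ states.

**Lemma 3 (Coupling).** *There are copies of the windows, each with the law of its original, such that the odd-numbered copies are independent, and so are the even-numbered ones. Let $D$ be the total length of the blocks whose window differs from its copy. Then $\mathbb ED\le n\beta(q)$. If $\lceil n/m\rceil\varphi(q)\le3$, then also $\mathbb P(D>14mx)\le2e^{-x}$ for all $x\ge1$.*

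**Lemma 4 (Coverage).** *Apply Lemma 3 with $K'=0$. Outside an event of probability at most*
$$\min\Big\{\frac{1024N^2}n\sum_{k<q}\beta(k),\ \ 8(1+N)e^{-n/(600qN)}\Big\},\tag{11}$$
*the inequality $ND\le n/8$ implies (10).*

To prove the theorem, first apply Lemma 4 with the block length $q'$ that attains $\varepsilon_n$. Markov's inequality and (3) give $\mathbb P(ND>n/8)\le8c\eta$.

If the square root attains the inner minimum in $\varepsilon_n$, then (11) is at most $1024c^2\eta^2$. Otherwise $N\le n/q'$, and (11) is at most
$$16\,(n/q')\,(en/q')^{-1/(600c\eta)}\le16e^{-1/(600c\eta)}.$$
For small $c$, it follows that (10) holds with probability at least $1-\eta/2$. Condition (3) also gives $HN\le n/2$.

Next apply Lemma 3 with block length $q$ and $K'=0$ to the centered vectors $\psi(X_t)a(X_t)$. Replacing the windows by their copies changes the sum by at most $2\sqrt N\|a\|_\infty D$. Independence within each parity class gives
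$$\mathbb E\Big\|\sum_{t=1}^n\psi(X_t)a(X_t)\Big\|\le\sqrt{2n\mathsf A_q}+2n\sqrt N\|a\|_\infty\beta(q).$$
Together with (9), this shows that $\mathbb EZ$ is at most twice the expression in braces in Theorem 1. Markov's inequality at level $\eta/2$ and Lemma 2 complete the proof. ∎

### 5.2 Proof of Theorem 2

By Cauchy–Schwarz, $|P^kf(x)-\mu f|^2\le2\varphi(k)\{P^kf^2(x)+\mu f^2\}$. Integrating shows that $P^k$ has norm at most $2\sqrt{\varphi(k)}$ on $L^2_0$. Hence
$$\tau_1\le\sum_{k\ge0}\|P^k\|_{L^2_0\to L^2_0}\le9\tau.\tag{12}$$

Let $x=cn\delta^2/\{b^2H(H+L)(\tau+K)\}$. We may assume that $x\ge1$, since otherwise (5) is vacuous. Take $q=\lceil\tau L\rceil$. Then $\varphi(q)\le2\tau/n$, so the tail bound of Lemma 3 applies for every $K'$.

**Coverage.** Since $N\le b^2/\delta^2$ and $x\ge1$, we have $HN\le cn\le n/2$. For $K'=0$, the event $D\le14qx$ gives $ND\le28cn\le n/8$. The sample size condition gives $1+N\le e^L$ and $n/(600qN)\ge2L$. Hence (11) is at most $8e^{-n/(1200qN)}\le8e^{-x}$, and (10) holds with probability at least $1-10e^{-x}$.

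**Noise.** We use Talagrand's inequality in the form given by Klein and Rio [10]. Let $S_j$ be independent centered vectors in a separable Hilbert space, with $\|S_j\|\le U$, and put $v=\sup_{\|f\|\le1}\sum_j\mathbb E\langle f,S_j\rangle^2$. Then, with probability at least $1-e^{-x}$,
$$\Big\|\sum_jS_j\Big\|\le C\Big\{\mathbb E\Big\|\sum_jS_j\Big\|+\sqrt{vx}+Ux\Big\}.$$

Apply Lemma 3 with $K'=K$, so that $m\le2L(\tau+K)$. Let $S_j$ be the block sums of $\psi(X_t)\nu_t$, computed from the copies of one parity. By (1), we have $|\nu_t|\le\bar\nu:=3bRH/\bar H$, so we may take $U=m\sqrt N\bar\nu$. By (9), $\mathbb E\|\sum_jS_j\|^2\le2n(\mathsf M+\mathsf A_\infty)$.

For $\|f\|\le1$, the centered variables $Y_t=\langle f,\psi(X_t)\rangle\nu_t$ satisfy $\mathbb EY_t^2\le\bar\nu^2$. For $k>K$, the Markov property gives $|\mathbb EY_0Y_k|\le\bar\nu^2\|P^{k-K}\|_{L^2_0\to L^2_0}$. By (12), it follows that $v\le Cn\bar\nu^2(\tau+K)$.

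Adding the two parities and the coupling error $2\sqrt N\bar\nu D$, we obtain, with probability at least $1-4e^{-x}$,
$$\bar HZ\le C\bigg\{\bar H\sqrt{\frac{\mathsf M+\mathsf A_\infty}n}+bRH\sqrt{\frac{(\tau+K)x}n}+\frac{b^2RH}\delta\cdot\frac{mx}n\bigg\}.$$
By the choice of $x$, the last two terms are at most $CR\delta$. Lemma 2 completes the proof. ∎

### 5.3 Proof of Theorem 3

#### 5.3.1 Construction

A state is a pair $(s,y)$, where $s=(u,z,\xi)\in[0,1)\times(0,1)\times\{\pm1\}$ and $y\in\{\pm1\}$. Let $\bar\mu$ be the uniform distribution on states. The reward is $r=r_0y$, with $r_0=\zeta/(2H)$. The kernel is
$$\sum_{j\ge0}(j+1)^{-2\alpha}W_j(u)W_j(u'),$$
where the $W_j$ are the Walsh–Paley functions.

Let $d$ be a power of two, and let $I_i=[(i-1)/d,i/d)$ for $i\le d$. Let $\chi_i$ equal $+1$ on the left half of $I_i$, equal $-1$ on its right half, and vanish elsewhere. The functions $\chi_i$ span the same space as $W_d,\dots,W_{2d-1}$. Every $g$ in this span therefore satisfies
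$$\|g\|^2\le(2d)^{2\alpha}\|g\|_{\bar\mu}^2.\tag{13}$$

Let $\iota$ be the map that exchanges the two halves of every cell $I_i$ and flips $\xi$. Call a function $O(s)$ *odd* if $O\circ\iota=-O$. An instance is specified by two odd functions:

- a tilt $\vartheta(u,z)$ with $|\vartheta|\le1/2$;
- a function $G(s)$ with $|G|\le\bar\varrho/4$.

Let $\pi$ have density $1+\xi\vartheta(u,z)$ with respect to the uniform law of $s$. It is $\iota$-invariant, and $(u,z)$ is uniform under it. For $u\in I_i$, define the refresh rate
$$h(s)=1/T\big((i-1+z)/d\big)\le1/H.$$

To move from $(s,y)$, draw $U$ uniformly from $(0,1)$. If $U\le h(s)$, *refresh* by drawing $s'$ from $\pi(\cdot\mid h\ge U)$. Otherwise put $s'=s$. Independently, draw $y'\in\{\pm1\}$ with mean
$$\bar y(s)=(\gamma^{-1}-1+h(s))\,G(s)/r_0.$$
This is possible because $|\bar y|\le6|G|/\zeta\le1/2$. The $s$-chain is a variant of the Metropolized independence sampler [12].

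Define
$$\Lambda=1-\sum_kw_k\gamma^k(1-h)^k,\qquad g(u)=\frac{\mathbb E_\pi[\Lambda G\mid u]}{\mathbb E_\pi[\Lambda\mid u]}.$$
Since $1-h\ge\gamma$ and $1-\gamma^{2k}\le2(1-\gamma^k)$, we have $1\le\bar H\Lambda\le2$.

**Lemma 5.** *The chain has a stationary law $\mu\ge\bar\mu/4$ whose $s$-marginal is $\pi$. Suppose that $\|g\|\le R$, and that either $G=g$ or $|G|\le\varrho/4$. Then the chain belongs to $\mathfrak C$, and $f^*=r+g$.*

We also need the frequency of refreshes. Step $t$ is a refresh exactly when $U_t\le h(s_t)$. The move preserves $\pi$ for each value of $U_t$, so $s_t$ is independent of $U_t$. Consequently,
$$\mathbb P\big(\text{step }t\text{ is a refresh and }(u_t,z_t)\in E\big)=\int_Eh\,du\,dz.\tag{14}$$

#### 5.3.2 Reduction to testing

We use Assouad's method. Consider instances in $\mathfrak C$ indexed by $B\in\{\pm1\}^d$, with $g=\sum_iB_ic_i\chi_i$ and coefficients $c_i\ge0$ that do not depend on $B$. Put $S=\sum_ic_i^2/d=\|g\|_{\bar\mu}^2$. Suppose that flipping one sign changes the law of the data by at most $1/4$ in total variation. We claim that
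$$\inf_{\widehat f}\max_B\ \mathbb P_B\big(\|\widehat f-f^*\|_\mu^2\ge S/32\big)\ge1/4.\tag{15}$$

Let $\widehat B_i$ be the sign of $\int(\widehat f-r)\chi_i\,d\bar\mu$, and put $W=\sum_i(c_i^2/d)\mathbf 1\{\widehat B_i\ne B_i\}$. Bessel's inequality and the bound $\mu\ge\bar\mu/4$ give $\|\widehat f-f^*\|_\mu^2\ge W/4$. Under a uniform prior on $B$, each sign is wrong with probability at least $3/8$, so $\mathbb EW\ge3S/8$. Since $W\le S$, we obtain $\mathbb P(W\ge S/8)\ge1/4$. This proves (15).

By Pinsker's inequality, it suffices that each flip has Kullback–Leibler (KL) divergence at most $1/8$. The divergence between signs with means $t$ and $-t$ is at most $4t^2$ when $|t|\le1/2$. Below we take $n\ge K$, and we also reveal $s_0$ and the variables $U_t$ to the estimator.

#### 5.3.3 Three families

**Martingale noise.** Let $d$ be the largest power of two with $(2d)^{2\alpha}\zeta^2d/n\le R^2$. Take $\vartheta=0$ and $G=g=G_0\sum_iB_i\chi_i$, where $G_0^2=c\zeta^2d/n\to0$. By (13) and Lemma 5, these instances lie in $\mathfrak C$ for large $n$.

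The law of the $s$-chain does not depend on $B$. A flip therefore has KL divergence at most $(2n/d)\cdot4(6G_0/\zeta)^2=288c$, which is below $1/8$ for small $c$. So (15) holds with
$$S=G_0^2\asymp_\alpha R^{\frac2{2\alpha+1}}(\zeta^2/n)^{\frac{2\alpha}{2\alpha+1}}.$$

**An unvisited cell.** Choose $d$ with $v_n/24<1/d\le v_n/12$. Take $\vartheta=0$ and $G=g=G_0B_1\chi_1$, where $G_0^2=R^2d(2d)^{-2\alpha}\to0$. These instances again lie in $\mathfrak C$ for large $n$.

Their laws agree on paths that avoid $I_1$. The definition of $v_n$ gives $T(1/d)\ge nv_n$. By (14), the probability of visiting $I_1$ is at most
$$\frac1d+\frac{2n}{d\,T(1/d)}\le\frac1{12}+\frac16=\frac14.$$
So (15) holds with $S=R^2(2d)^{-2\alpha}\asymp_\alpha R^2v_n^{2\alpha}$.

**Unknown proportions.** Suppose that $\varrho>0$. Let $d$ be the largest power of two with $(2d)^{2\alpha}\varrho^2d\,\omega_n^2\le R^2$. Since $\alpha>1/2$, we have $d\omega_n\to0$. Let $p_i>0$ solve
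$$p_i^2=\int_{I_i}\min\{p_i,T(z)/n\}\,dz.$$
The next lemma shows that the difficulty of learning a stationary mean survives being split among the cells, whatever the profile.

**Lemma 6.** *If $d\omega_n\le1$, then $\omega_n^2/4\le\sum_ip_i^2\le\omega_n^2$.*

Take
$$G=\frac{\varrho\,\xi}4,\qquad\vartheta=\frac1{10}\sum_iB_i\chi_i(u)\min\Big\{1,\frac1{np_ih}\Big\}.$$
For $u\in I_i$, the minimum has conditional mean $dp_i$. Since $1\le\bar H\Lambda\le2$, we obtain $g=\sum_iB_ic_i\chi_i$ with $\varrho dp_i/80\le c_i\le\varrho dp_i/20$. Lemma 6 then gives $c\varrho^2d\omega_n^2\le S\le\varrho^2d\omega_n^2$. By (13) and Lemma 5, the instances lie in $\mathfrak C$.

The law of $(u_t,z_t,U_t)_t$ does not depend on $B$, and neither does the law of the $y$-coordinates given the $s$-chain. Given $(u_t,z_t,U_t)_t$, the labels $\xi$ drawn at time $0$ and at refreshes are independent, with means $\vartheta(u_t,z_t)$. By (14), flipping $B_i$ has KL divergence at most
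$$\frac4{100}\int_{I_i}\Big(1+\frac{2n}T\Big)\min\Big\{1,\frac T{np_i}\Big\}^2dz\le\frac4{100}\bigg(1+\frac2{p_i}\int_{I_i}\min\Big\{1,\frac T{np_i}\Big\}\,dz\bigg)=\frac{12}{100}<\frac18.$$
So (15) holds with
$$S\asymp_\alpha R^{\frac2{2\alpha+1}}(\varrho^2\omega_n^2)^{\frac{2\alpha}{2\alpha+1}}.$$

The largest of the three values of $S$ is at least $c_\alpha(\mathfrak r_n+R^2v_n^{2\alpha})$, which proves the theorem. ∎

## 6 Discussion

Multi-step kernel LSTD does not need a Doeblin condition. Its error is governed by martingale noise, by the coverage of the path, and by the accuracy of its occupation frequencies. The last of these matters only under mis-specification, and under long memory it changes the exponent.

Several questions remain open. For well-specified models with irregular profiles, our bounds differ by a logarithmic factor. We have not optimized the dependence of Theorem 1 on the confidence level. The lower bound holds for large $n$ and uses one kernel, with a reward outside $\mathbb H$; extending it to other kernels would be of interest. Finally, calibration requires the radius $R$, and we do not know whether one can adapt to $R$ and the profile at once.

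## Appendix A Proofs of the lemmas

### A.1 Proof of Lemma 1

(a) The bound on $\mathsf M$ is immediate. Let $F$ be a bounded Hilbert-valued function. The law of $(X_0,X_k)$ is within $\beta(k)$ of $\mu\otimes\mu$ in total variation, so
$$\big|\mathbb E\langle F(X_0),F(X_k)\rangle-\|\mu F\|^2\big|\le2\beta(k)\|F\|_\infty^2.$$
Summing over pairs of times gives
$$\mathbb E\Big\|\sum_{t=1}^j\{F(X_t)-\mu F\}\Big\|^2\le4j\|F\|_\infty^2\sum_{k<j}\beta(k).\tag{16}$$
Now take $F=\psi a$.

(b) Define $U:\mathbb H\to L^2_0$ by $Uf=a\langle f,\psi\rangle$. Then $\|U\|_{\rm op}\le\|a\|_\infty$ and $\|U\|_{\rm HS}^2\le N\|a\|_\mu^2$. Expanding the square gives
$$\frac1j\,\mathbb E\Big\|\sum_{t=1}^j\psi(X_t)a(X_t)\Big\|^2\le2\sum_{k=0}^{j-1}\Big(1-\frac kj\Big)\operatorname{tr}(U^*P^kU)=2\operatorname{tr}\big(U^*(I-P)^{-1}E_jU\big),$$
where $E_j=I-\frac1j\sum_{k=1}^jP^k$ has norm at most $2$.

Truncate the singular values of $(I-P)^{-1}$ at $\tau_{J+1}$ in its polar decomposition. This writes it as $S_1+S_2$, where $\|S_1\|_{\rm op}\le\tau_{J+1}$ and $S_2$ has trace norm at most $\sum_{j\le J}\tau_j$. The right side of the display is then at most
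$$4\tau_{J+1}\|U\|_{\rm HS}^2+4\|U\|_{\rm op}^2\sum_{j\le J}\tau_j,$$
as claimed. ∎

### A.2 Proof of Lemma 2

For $f\in\mathbb H$, the inequality $xy\le(x^2+y^2)/2$ gives
$$\frac1n\sum_{t=1}^nf(X_t)f(X_{t+k})\le\|f\|_n^2+\frac{kN}{2n}\|f\|_\delta^2.$$
Using (1), then (10) and $HN\le n/2$, we obtain
$$\bar H\langle f,\widehat\Gamma f\rangle\ge\|f\|_n^2-\frac{HN}{2n}\|f\|_\delta^2\ge\tfrac12\|f\|_\delta^2-\delta^2\|f\|^2.$$
In particular, (2) has a unique solution when $\lambda=\delta^2/\bar H$.

Let $\Delta=\widehat f-f^*$. Equation (2) reads $\widehat\Gamma\Delta+\lambda(\widehat f-r)=\frac1n\sum_t\Phi_{X_t}\nu_t$. Taking the inner product with $\Delta$ gives
$$\tfrac12\|\Delta\|_\delta^2\le\bar HZ\|\Delta\|_\delta+\delta^2\|\Delta\|^2-\lambda\bar H\langle\Delta,\widehat f-r\rangle.$$
If $\lambda\bar H=\delta^2$, the last two terms sum to $-\delta^2\langle\Delta,g^*\rangle\le R\delta\|\Delta\|_\delta$. For a calibrated solution, we have $\|\Delta\|\le2R$ and $\lambda\langle\Delta,\widehat f-r\rangle\ge0$, so they sum to at most $4R^2\delta^2$. In both cases $\|\Delta\|_\delta\le2\bar HZ+3R\delta$. ∎

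### A.3 Proof of Lemma 3

This is Berbee's construction [3]. Treat the windows of one parity in order, letting the first be its own copy.

Condition on the earlier windows and their copies, and let $x$ be the last state of the preceding window. The next window starts more than $q$ steps later. Its conditional law is therefore within $\|P^q(x,\cdot)-\mu\|_{\rm TV}$ of its stationary law. Using fresh randomness, draw its copy from a maximal coupling of these two laws.

The copy then has the stationary law and is independent of the earlier copies. It differs from the original with probability at most $\beta(q)$, and with conditional probability at most $\varphi(q)$. The first bound gives $\mathbb ED\le n\beta(q)$.

If $\lceil n/m\rceil\varphi(q)\le3$, the number $F$ of mismatches of one parity satisfies $\mathbb Ee^F\le e^{3(e-1)}\le e^6$. Hence $\mathbb P(F>7x)\le e^{-x}$ for $x\ge1$. A union bound over the two parities finishes the proof. ∎

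### A.4 Proof of Lemma 4

Let $\Sigma_\psi=\mathbb E[\psi\otimes\psi]$, so that $\Sigma_\psi\preceq I$ and $\operatorname{tr}\Sigma_\psi\le N$. Condition (10) is equivalent to
$$\sum_{t=1}^n\psi(X_t)\otimes\psi(X_t)\succeq n\Sigma_\psi-\tfrac n4I.$$
Let $S_j$ be the block sums of $\psi\otimes\psi$ computed from the copies. The left side dominates $\sum_jS_j-ND\,I$. It therefore suffices to show that, for each parity, $Y=\sum_j(\mathbb ES_j-S_j)$ satisfies $Y\preceq\frac n{16}I$.

The first bound in (11) follows from Chebyshev's inequality in the Hilbert–Schmidt norm, using (16) with $F=\psi\otimes\psi$.

For the second bound we use [19, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices, each of norm at most $U$. Suppose that $\mathbb EY^2\preceq V$, and put $v=\|V\|_{\rm op}$. Then, for $t\ge\sqrt v+U/3$,
$$\mathbb P(\lambda_{\max}(Y)\ge t)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$
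We apply this to the compressions onto the leading eigenvectors of $\Sigma$ and pass to the limit.

Since $0\preceq S_j\preceq qNI$, we may take $U=qN$ and $V=nqN\widetilde\Sigma$, where $\widetilde\Sigma$ is $\Sigma_\psi$ with its top eigenvalue raised to $1$. With $t=n/16$, each parity fails with probability at most $4(1+N)e^{-n/(600qN)}$. The condition on $t$ holds when $n\ge600qN$. Otherwise the second bound in (11) exceeds one. ∎

### A.5 Proof of Lemma 5

**Stationarity and mixing.** Let $Q_t$ be the transition kernel of $s$ given $U=t$. It resamples from $\pi$ within $\{h\ge t\}$ and fixes all other points. Each $Q_t$ preserves $\pi$. Let $\mu$ be the law of $(s',y')$ when $s\sim\pi$. Then $\mu$ is stationary, and $\mu\ge\bar\mu/4$ because $|\vartheta|\le1/2$ and $|\bar y|\le1/2$.

The sets $\{h\ge t\}$ are nested, so $Q_tQ_{t'}=Q_{\min(t,t')}$. The $k$-step kernel of $s$ is thus $\mathbb E\,Q_{\min(U_1,\dots,U_k)}$. Moreover,
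$$\int\|Q_t(s,\cdot)-\pi\|_{\rm TV}\,\pi(ds)\le2\pi(h<t).$$
The $s$-chain therefore has $k$-th mixing coefficient at most $2\mathbb E_\pi(1-h)^k$. Since $X_k$ is generated from $s_{k-1}$ and $h\le1/2$,
$$\beta(k)\le2\mathbb E_\pi(1-h)^{k-1}\le4\int_0^1e^{-k/T(z)}\,dz.$$

**Leverage.** The coordinate $u$ is uniform and $W_j^2=1$. Hence
$$N(\delta)=\sum_{j\ge1}\frac1{1+\delta^2j^{2\alpha}}\le\int_0^\infty\frac{dt}{1+\delta^2t^{2\alpha}}\le\frac{2\alpha}{2\alpha-1}\,\delta^{-1/\alpha}.$$

**Fixed point.** Each refresh law is $\iota$-invariant, so $PO=(1-h)O$ for every odd $O$. The choice of $\bar y$ then gives $\gamma P(r+G)=G$, that is, $V^*=r+G$.

The function $g$ is odd, and $|g|\le\|G\|_\infty$. Since $\mathcal T_kf=V^*-\gamma^kP^k(V^*-f)$, we obtain
$$\mathcal T_k(r+g)=r+G-\gamma^k(1-h)^k(G-g).\tag{17}$$
The residual of $r+g$ is therefore $a=\Lambda(G-g)$. It has conditional mean zero given $u$, so $f^*=r+g$. Also $\bar H|a|\le4\|G\|_\infty$, and $a=0$ if $G=g$.

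**Bellman fluctuation.** By (17), $F_\ell=(\sum_{k\ge\ell}w_k)(r+O_\ell)$, where $O_\ell$ is odd and $|O_\ell|\le\|G\|_\infty$. The expected conditional variance of $O_\ell$ is
$$\mathbb E_\pi\big[\{1-(1-h)^2\}O_\ell^2\big]\le2\|G\|_\infty^2/T_{\min}.$$
By (1), it follows that $\bar H\sigma_m\le H\big(r_0+\|G\|_\infty\sqrt{2/T_{\min}}\big)\le\zeta$. ∎

### A.6 Proof of Lemma 6

Put $J_i=\int_{I_i}\min\{\omega_n,T/n\}\,dz$, so that $\sum_iJ_i=\omega_n^2$. The map $p\mapsto p^{-2}\int_0^1\min\{p,T/n\}\,dz$ is strictly decreasing. It equals $1$ at $\omega_n$ and is at least $1$ at $p_i$, so $p_i\le\omega_n$. Hence $p_i^2\le J_i$, which gives the upper bound.

For the first cell, $p_1^2\ge(p_1/\omega_n)J_1$. If $J_1\ge\omega_n^2/2$, this gives $p_1^2\ge\omega_n^2/4$, and we are done.

Otherwise, for $i<d$, put $t_i=\min\{\omega_n,T(i/d)/n\}\le1/d$. Monotonicity of $T$ gives $p_i^2\ge\min\{p_i,t_i\}/d$. The case $p_i<t_i$ would force $p_i\ge1/d\ge t_i$, which is a contradiction. Hence $p_i^2\ge t_i/d\ge J_{i+1}$. Summing over $i$ gives $\sum_ip_i^2\ge\omega_n^2-J_1\ge\omega_n^2/2$. ∎

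## Appendix B Proofs of the corollaries

**Corollary 1.** Let $\phi_j$ be the eigenfunctions. Almost surely,
$$\|\psi(X)\|^2=\sum_j\frac{\mu_j\phi_j^2(X)}{\mu_j+\delta^2}\le\kappa^2\mathcal C^2(\delta)\le\kappa^2\mathcal C^2(\delta_n).$$
Lemma 1 with $J=0$, together with (12), gives $\bar H^2(\mathsf M+\mathsf A_\infty)\le C\kappa^2\mathcal C^2(\delta_n)\zeta_0^2\le CnR^2\delta_n^2$. Now apply Theorem 2. ∎

**Corollary 2.** Choose $\delta$ so that $\delta^{2+1/\alpha}=\zeta_1^2/(nR^2)$. Then $N=O(n^{1/(2\alpha+1)})$ and $n\delta^2\asymp n^{1/(2\alpha+1)}$. So the sample size condition of Theorem 2 eventually holds, and (5) tends to one. Lemma 1 and (12) give the stated bound. ∎

**Corollary 3.** We have $H/n\le v_n\le\omega_n$. The second inequality holds because $\int_0^1\min\{v,T/n\}\,dz\ge v^2$ for every $v<v_n$.

Take $q=\lceil n\omega_n\rceil$. Since $e^{-x}\le\min\{1,1/x\}$ and $\sum_{k\ge0}e^{-k/T}\le2T$, condition (7) gives
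$$\beta(q)\le4\omega_n,\qquad\sum_{k<q}\beta(k)\le8n\omega_n^2.\tag{18}$$
Hence $\varepsilon_n\le7\omega_n$.

We also have $\varepsilon_n\le Cv_n\log^2n$. This is trivial if $2v_n\log n\ge1$. Otherwise, take the block length $q'=\lceil2nv_n\log n\rceil$. Since $T\le2nv_n$ on $[2v_n,1)$, we obtain $\beta(q')\le8v_n+4/n$, and the claim follows.

Put $u_n=\min\{\omega_n,v_n\log^2n\}$. By (6), condition (3) holds whenever $\delta\ge(CC_0u_n/\eta)^\alpha$. For such $\delta$, Theorem 1, Lemma 1(a) and (18) give
$$\|\widehat f-f^*\|_\mu^2\le CR^2\delta^2+\frac{CC_0}{\eta^2}\,\delta^{-1/\alpha}\Big(\frac{\zeta^2}n+\varrho^2\omega_n^2\Big).$$
Take $\delta$ to be the larger of $(CC_0u_n/\eta)^\alpha$ and $\sqrt{\mathfrak r_n}/R$. ∎
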